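# HORIZON-MATCHED VALUE ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the value alignment loss of offline preference-based reinforcement learning (PbRL) as it is implemented: sampled Bellman residuals are summed along trajectory segments, and no transition model is used. This loss is biased in stochastic environments, and existing guarantees do not cover it. We determine what it computes. If the segment length is geometric with mean equal to the effective horizon $H=1/(1-\gamma)$, the bias is exactly a potential-based shaping term. The learned values are then biased, but the learned advantages are exact in every finite MDP. Apart from segments of length one, no other length distribution has this property. For every geometric law we derive the Bellman equation that is actually solved: long segments add transition noise, and short segments subtract it. For a fixed length $L\ge2$, as used in practice, the worst-case suboptimality is $\Theta(\min\{H,\,1+|L-H|\})$ when concentrability and mixing time are bounded.

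## 1 INTRODUCTION

Preference feedback evaluates whole trajectory segments, so it is natural to fit value functions on segments too. Preference-based Value Optimization (PVO; Kang & Oh, 2026) does this with the *value alignment loss*. It sums Bellman residuals along each of two segments and squares the difference of the sums.

The guarantee for PVO assumes that each residual is computed with a learned transition model. The implementation uses the observed next state instead. Kang & Oh find that the two versions perform similarly, but on simulators that are essentially deterministic.

With stochastic transitions, the substitution matters. In one-step temporal-difference (TD) learning, freezing the target removes the double-sampling bias. Along a segment it does not, because the noise in an early transition affects which state-action pairs appear later in the same sum. This leads to the following question.

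**Question:** *Which policy does value alignment learn without a transition model, and when is that policy optimal?*

One might expect the error to grow with the segment length. Instead, it vanishes at length one and vanishes again when the length matches the horizon. Our contributions are as follows.

- **Exactness and uniqueness.** Exactly two length distributions give the optimal policy in every MDP: length one, and the geometric law with mean $H$ (Theorem 4.1).
- **Closed form.** For any geometric law, the fixed points solve a Bellman equation with one explicit extra term (Theorem 4.2).
- **Fixed lengths.** We prove upper and lower bounds on suboptimality that match in $L$ and $H$. They do not depend on the number of states or the noise level (Theorem 4.3).
- **Approximate solutions.** At the matched length, the excess loss and the segment-level reward error control the suboptimality of any value function (Theorem 4.4).

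### 1.1 RELATED WORK

**Offline PbRL.** PVO and APPO (Kang & Oh, 2025; 2026) are analyzed with a transition model and implemented without one. Inverse preference learning (Hejna & Sadigh, 2023) places similar sampled sums inside a logistic loss. Our results concern the squared loss of PVO. Jia et al. (2025) transfer trajectory-level reward errors between policies under state-action coverage, and Theorem 4.4 uses a transfer of this kind. Ren & Xie (2026) combine trajectory-level reward learning with a one-step critic and an explicit double-sampling correction. Assmus et al. (2026) study a different segment-length trade-off, involving the evaluator's error at the end of a segment.

**Double Sampling.** The bias of squared sampled residuals is classical (Baird, 1995), and it also affects multi-step consistency losses (Nachum et al., 2017). One remedy adds an auxiliary regression (Antos et al., 2008; Dai et al., 2018). Another pairs each residual only with features observed before its noise (Bradtke & Barto, 1996; Harutyunyan et al., 2016). Both remove the bias. Here the bias remains and cancels from the advantage. We know of no earlier result showing this cancellation or characterizing the fixed points of the sampled value alignment loss.

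**Advantage Estimation.** Our argument uses the conditional independence of the current action from the past, which also underlies G-estimation (Robins, 2004). The closest method is direct advantage estimation (Pan et al., 2022), which regresses returns on sums of functions centered under a known policy. Its off-policy extension handles transition noise with a learned model (Pan & Schölkopf, 2024). The loss studied here uses neither the policy nor a model. We also use the classical links between discounting and geometric horizons (Puterman, 1994) and between shaping and optimality (Ng et al., 1999).

## 2 PRELIMINARIES

**Markov Decision Processes.** Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$, and put $H=1/(1-\gamma)$. Write $x=(s,a)$ and $PV(x)=\mathbb E[V(s')\mid x]$. A *state function* is a function of $x$ that depends only on $s$. We write $f\equiv g$ if $f-g$ is constant.

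**Segment Data.** Data come from an unknown stationary Markov policy $\mu$ that gives every action positive probability. A *length law* $\ell$ is a distribution on $\{1,2,\dots\}$ with finite second moment. To sample a pair, draw $L\sim\ell$ and then two independent segments $\tau^0,\tau^1$ of the form $(s_1,a_1,\dots,s_L,a_L,s_{L+1})$. The law $\mathrm{Geo}(\beta)$, for $\beta\in[0,1)$, is defined by $\mathbb P(L>k)=\beta^k$. Thus $\mathrm{Geo}(0)$ means $L=1$, and $\mathrm{Geo}(\gamma)$ has mean $H$.

For a function $g$, put
$$g(\tau)=\sum_{l=1}^L g(x_l),\qquad \|g\|_\ell^2=\mathbb E\big[(g(\tau^0)-g(\tau^1))^2\big].$$
In PbRL, the loss receives a reward model fitted to preferences. We take this model to equal $r$, except in Theorem 4.4.

**Backups.** A *backup* $\mathsf M$ maps $Q(s,\cdot)$ to a number at each state. It is monotone and satisfies $\mathsf M(Q+m)=\mathsf MQ+m$ for every state function $m$. Examples are the maximum, the average under a policy, and the expectile under $\mu$ used by PVO and IQL (Kostrikov et al., 2022).

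Backups are nonexpansive in the supremum norm, so $Q=r+\gamma P\mathsf MQ$ has a unique solution $Q^{\mathsf M}$. Put $V^{\mathsf M}=\mathsf MQ^{\mathsf M}$ and $A^{\mathsf M}=Q^{\mathsf M}-V^{\mathsf M}$. For the maximum, these are $Q^\star$, $V^\star$ and $A^\star$.

## 3 ALGORITHM

### 3.1 THE SAMPLED VALUE ALIGNMENT LOSS

Define
$$\delta_l=Q(x_l)-r(x_l)-\gamma V(s_{l+1}),\qquad \delta(\tau)=\sum_{l=1}^L\delta_l.$$
The implementation of PVO (Kang & Oh, 2026, Section 3.4) trains $Q$ on
$$\mathcal L(Q,V)=\mathbb E\big[(\delta(\tau^0)-\delta(\tau^1))^2\big].\tag{1}$$
It trains $V$ separately toward $\mathsf MQ$ and extracts the policy from $Q-V$.

**Definition 1** (Fixed Point). *A pair $(Q,V)$ is a fixed point if $V=\mathsf MQ$ and $Q$ minimizes $\mathcal L(\cdot,V)$ over all functions.*

Adding the same constant to $Q$ and $V$ preserves this property. Uniqueness always means uniqueness up to this constant.

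### 3.2 MATCHING SEGMENTS TO THE HORIZON

Algorithm 1 changes how unlabeled trajectories are cut into segments. It needs no new labels or hyperparameters.

---
**Algorithm 1** Horizon-Matched Value Alignment

1. **Input:** reward model, discount $\gamma$, trajectories from $\mu$
2. Cut pairs of segments with common length $L\sim\mathrm{Geo}(\gamma)$
3. Find a fixed point $(Q,V)$ of (1)
4. **Return** the greedy or advantage-weighted policy of $Q-V$

---

The next proposition explains why this works. Throughout, let
$$Tf(x)=\mathbb E_\mu[f(x_{l+1})\mid x_l=x],\qquad w=Q-r-\gamma PV.$$
Note that $T=P$ on state functions.

**Proposition 3.1.** *Let $\ell=\mathrm{Geo}(\gamma)$, and let segments start from any distribution under which every state is reachable. Then every fixed point satisfies $Q-V=A^{\mathsf M}$.*

*Proof.* Let $x_i$ and $\delta_j$ refer to $\tau^0$. By symmetry of the pair,
$$\frac14\frac{\partial\mathcal L}{\partial Q(s,a)}=\sum_{i\ge1}\mathbb E\Big[\mathbf 1\{i\le L,\ x_i=(s,a)\}\Big(\sum_{j<i}\delta_j-\delta(\tau^1)+\sum_{j=i}^L\delta_j\Big)\Big].$$
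Given $s_i$, the action $a_i$ is independent of $(\delta_1,\dots,\delta_{i-1},L,\tau^1)$. The first two terms therefore contribute $\mu(a\mid s)$ times a function of $s$. The third contributes
$$n(s)\,\mu(a\mid s)\sum_{k\ge0}\gamma^kT^kw(s,a),\qquad n(s)=\sum_{i\ge1}\gamma^{i-1}\mathbb P(s_i=s)>0.$$
At a minimizer, $(I-\gamma T)^{-1}w$ is thus a state function $m$. Equivalently,
$$Q-m=r+\gamma P(V-m).$$
Since $V-m=\mathsf M(Q-m)$, we get $Q-m=Q^{\mathsf M}$ and $V-m=V^{\mathsf M}$. $\square$

## 4 THEORETICAL ANALYSIS

The remaining results use the following model of segments cut from long trajectories. Their proofs are in Appendix A.

**Assumption 1** (Stationary Data). *The chain generated by $\mu$ is irreducible and aperiodic, and segments start from its stationary distribution $d$.*

Let $T^*$ be the adjoint of $T$ in $L^2(d)$. It is the time-reversed transition operator. Because $\mu$ is Markov, $T^*f$ is always a state function.

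**Definition 2** (Noise Operator). *On state functions, define $K=T^*T$ and $\Gamma=I-K$. Explicitly,*
$$K(s,s')=\frac1{d(s)}\sum_xd(x)P(s\mid x)P(s'\mid x).$$

A step of $K$ returns to a preceding state-action pair and redraws its successor. This is the multiplicative reversiblization of Fill (1991). We have
$$\langle u,\Gamma u\rangle=\mathbb E_{x\sim d}\operatorname{Var}(u(s')\mid x),$$
so $\Gamma=0$ exactly when transitions are deterministic.

**Theorem 4.1** (Exactly two length laws). *Fix $\gamma$ and a length law $\ell$.*

*(a) If $\ell$ is $\mathrm{Geo}(0)$ or $\mathrm{Geo}(\gamma)$, then for every MDP, behavior policy and backup there is a unique fixed point, and $Q-V=A^{\mathsf M}$.*

*(b) Otherwise, there is an MDP with two states, two actions and uniform $\mu$ with the following property. For the maximum and for every expectile, there is a unique fixed point, and its greedy action is strictly suboptimal in both states.*

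The next theorem describes the error for other geometric laws.

**Theorem 4.2** (Closed form). *Let $\ell=\mathrm{Geo}(\beta)$, with mean $\bar L=1/(1-\beta)$. Put*
$$\kappa=\frac{\beta^2}{1-\beta^2},\qquad \alpha=\frac{\beta(\beta-\gamma)}{1-\beta^2}=\frac{(\bar L-1)(\bar L-H)}{(2\bar L-1)H}.\tag{2}$$
*Up to constants, fixed points correspond one-to-one to the state functions $u$ solving*
$$u+\alpha\Gamma u=\mathsf M(r+\gamma Pu).\tag{3}$$
*The correspondence is*
$$V\equiv u+\kappa\Gamma u,\qquad Q-V=(r+\gamma Pu)-\mathsf M(r+\gamma Pu).$$
*If $\bar L\ge H$, there is a unique fixed point, and $Q-V$ is the advantage function of the MDP with kernel $P(I+\alpha\Gamma)^{-1}$. If $K$ is irreducible, then $Q-V\to r-\mathsf Mr$ as $\bar L\to\infty$.*

The sign of $\alpha$ gives three regimes.

- For $\bar L>H$, the learner plans as though each transition were followed by a geometric number of $K$-steps, with mean $\alpha$. Any noise with full support makes it myopic as $\bar L\to\infty$.
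- For $1<\bar L<H$, the matrix $I+\alpha\Gamma$ is itself stochastic. Its inverse removes noise from $P$.
- For $\bar L=H$, the advantage is exact, although the values carry the bias $\frac{\gamma^2}{1-\gamma^2}\Gamma V^{\mathsf M}$.

We now turn to fixed lengths. Let $d^\pi$ be the normalized discounted occupancy of $\pi$ started from $s_1\sim d$. Write $J_g(\pi)=H\,\mathbb E_{d^\pi}g$ and $\mathrm{SubOpt}(\pi)=J_r(\pi^\star)-J_r(\pi)$.

**Definition 3** (Concentrability and Mixing Time). *Put $C=\max_{\pi,x}d^\pi(x)/d(x)$. The mixing time is the least integer $t\ge1$ such that both $T^t$ and $(T^*)^t$ have norm at most $1/2$ on the mean-zero functions in $L^1(d)$.*

**Theorem 4.3** (Fixed length). *Let all segments have length $L\ge2$, let rewards lie in $[0,1]$, and let $\mathsf M$ be the maximum. There is an absolute constant $B$ for which the following hold.*

*(a) A greedy policy $\hat\pi$ of any fixed point satisfies*
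$$\mathrm{SubOpt}(\hat\pi)\le B\,C\,t\,\big(|L-H|+t\big).$$
*A fixed point exists whenever this bound is at most the trivial bound $H$.*

*(b) For every $H\ge2$ and integer $t\ge2$, some two-state MDP with $C\le4$ and mixing time at most $t$ has a unique fixed point, whose greedy policy satisfies*
$$\mathrm{SubOpt}(\hat\pi)\ge B^{-1}\min\{H,\ |L-H|+t\}.$$

For bounded $C$ and $t$, choosing $L=\lceil H\rceil$ loses only $O(1)$ total reward. Choosing $L\approx H/4$ or $L\approx4H$ can lose $\Omega(H)$. When the data mix on the scale of the horizon, every fixed length $L\ge2$ can lose $\Omega(H)$, while the matched geometric law remains exact.

The matched law also gives a guarantee away from fixed points.

**Theorem 4.4** (Approximate solutions). *Let $\ell=\mathrm{Geo}(\gamma)$, and compute $\mathcal L$ with a reward model $\hat r$ in place of $r$. For any $Q$, put $V=\max_aQ$ and*
$$\mathcal E(Q)=\mathcal L(Q,V)-\min_{Q'}\mathcal L(Q',V),$$
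*where the minimum is over all functions. A greedy policy $\hat\pi$ of $Q$ satisfies*
$$\mathrm{SubOpt}(\hat\pi)\le\sqrt{2CH}\,\Big(\sqrt{\mathcal E(Q)}+\|\hat r-r\|_\ell\Big).$$

Here $Q$ may come from any function class, and $\hat r$ needs to be accurate only on differences of segment returns. This is the model-free counterpart of the loss-to-suboptimality step in the analysis of PVO. By Theorem 4.1(b), no such inequality holds for any other length law except $L=1$.

Finally, the way the fixed point is computed matters.

**Proposition 4.5** (Computing the fixed point). *Let $\ell=\mathrm{Geo}(\gamma)$.*

*(a) Repeatedly find the fixed point for the backup $Q\mapsto Q(\cdot,\pi)$ and make $\pi$ greedy. Each round solves a linear system, and an optimal policy is reached in finitely many rounds.*

*(b) Let $Q_V$ minimize $\mathcal L(\cdot,V)$. For some four-state MDP and some $\gamma$, the fixed point is linearly unstable under $V\leftarrow V+\zeta(\max_aQ_V-V)$ for every step size $\zeta>0$.*

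**Scope.** These results concern the population loss and a single Markov behavior policy. We do not analyze finite samples or neural network training. The bounds in Theorem 4.3 differ by a factor of order $Ct$.

## 5 EXAMPLES

The PVO experiments use $L=25$ and $\gamma=0.99$. We solve two examples exactly at these values. In both, successive states are independent under $\mu$. Lemma B.3 then shows that (3) applies to the fixed length, with $\alpha=-18/49$. In both, $\Gamma$ acts on mean-zero state functions as multiplication by $3/4$.

**Overvalued Actions.** Take the MDP of Appendix A.1 with $\lambda=0$. The learner multiplies the delayed effect of an action by
$$\frac1{1+\frac34\alpha}=\frac{98}{71}\approx1.38.$$
It will therefore pay up to 38% more for an action than the action returns. This holds with unlimited data, the true reward and any expectile.

**No Fixed Point.** Let $\mathcal S=\{0,1\}$ and $r=\mathbf 1\{s=1\}$. From state $0$, both actions lead to state $1$ with probability $1/4$. In state $1$, one action stays and the other leaves, and $\mu$ stays with probability $1/4$. For the maximum backup and $y=u(1)-u(0)$, equation (3) implies
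$$\big(1+\tfrac34\alpha+\tfrac14\gamma\big)y=1+\gamma\max\{y,0\}.$$
The coefficient on the left is about $0.972$, which lies strictly between $0$ and $\gamma$. Hence there is no solution.

## REFERENCES

- A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
- E. Assmus, Q. Zhang, L. Ying. SP3O: Reinforcement learning from segment preferences without reward modeling. arXiv:2608.02951, 2026.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- B. Dai et al. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.
- J. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability*, 1991.
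- A. Harutyunyan, M. Bellemare, T. Stepleton, R. Munos. Q(λ) with off-policy corrections. *ALT*, 2016.
- J. Hejna, D. Sadigh. Inverse preference learning: Preference-based RL without a reward function. *NeurIPS*, 2023.
- Z. Jia, A. Rakhlin, T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. arXiv:2502.10581, 2025.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- H. Kang, M. Oh. Adversarial policy optimization for offline preference-based reinforcement learning. arXiv:2503.05306, 2025.
- H. Kang, M. Oh. Offline preference-based value optimization. 2026.
- I. Kostrikov, A. Nair, S. Levine. Offline reinforcement learning with implicit Q-learning. *ICLR*, 2022.
- N. Lloyd. *Degree Theory*. Cambridge University Press, 1978.
- O. Nachum, M. Norouzi, K. Xu, D. Schuurmans. Bridging the gap between value and policy based reinforcement learning. *NeurIPS*, 2017.
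- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- H.-R. Pan, N. Gürtler, A. Neitz, B. Schölkopf. Direct advantage estimation. *NeurIPS*, 2022.
- H.-R. Pan, B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.
- J. Robins. Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*, 2004.

## A DETAILED PROOFS

Extend the stationary chain to all integer times. Put $T_k=T^k$ for $k\ge0$ and $T_k=(T^*)^{-k}$ for $k<0$, so that $T_kf=\mathbb E[f(x_k)\mid x_0]$. Write $A=Q-V$ and $\bar f=f-\mathbb E_df$. The symbol $\lesssim$ hides absolute constants.

A length law enters through
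$$\omega_k=\frac{\mathbb E(L-|k|)_+}{\mathbb EL},\qquad b_k=\omega_k-\gamma\omega_{k-1},\qquad \Sigma=\sum_{k\in\mathbb Z}\omega_kT_k.$$
The weights $\omega_k$ sum to $\mathbb EL^2/\mathbb EL<\infty$. For $\mathrm{Geo}(\beta)$, they equal $\beta^{|k|}$.

### A.1 PROOF OF THEOREM 4.1

Part (a) is the case $\alpha=0$ of Theorem 4.2, whose proof does not use Theorem 4.1.

For part (b), define on $[0,1)$ the continuous function
$$\beta(\lambda)=\frac{\sum_{k\ge0}\omega_{k+1}\lambda^k}{\sum_{k\ge0}\omega_k\lambda^k}.\tag{4}$$
Its values lie in $[0,1)$, because $1=\omega_0>\omega_1\ge\omega_2\ge\dots\ge0$.

Suppose it takes values only in $\{0,\gamma\}$. Then it is a constant $\beta$, and comparing coefficients gives $\omega_k=\beta^k$ for $k\ge0$. Since $\mathbb P(L>k)=\mathbb E[L](\omega_k-\omega_{k+1})$, this forces $\ell=\mathrm{Geo}(\beta)$, which is excluded. We can therefore choose $\lambda$ with $\beta(\lambda)\notin\{0,\gamma\}$.

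Let $\mathcal S=\mathcal A=\{-1,1\}$, let $\mu$ be uniform, and set
$$\mathbb E[s'\mid s,a]=\lambda s+\eta a,\qquad \eta=\frac{1-\lambda}2,\qquad r(s,a)=\frac{2+s-ca}4.$$
The cost $c\in[0,1]$ is chosen below. The distribution $d$ is uniform, and the state chain has second eigenvalue $\lambda$. Also $\Gamma s=\sigma s$, where
$$\sigma=1-\lambda^2-\eta^2=\tfrac14(1-\lambda)(3+5\lambda).$$

By Lemma B.3, the fixed points are given by (3), with $\alpha$ computed from $\beta(\lambda)$. Write $u\equiv ys/4$. Then
$$4(r+\gamma Pu)\equiv(1+\gamma\lambda y)s+(\gamma\eta y-c)a.$$
The maximum, or any expectile, of the last term is the same in both states. So (3) reduces to
$$(1-\gamma\lambda+\alpha\sigma)\,y=1.$$
The coefficient is positive, since $\alpha\ge-\beta/(1+\beta)>-1/2$ and $\sigma\le2(1-\lambda)$. Hence there is a unique fixed point.

Put
$$c'=\frac{\gamma\eta}{1-\gamma\lambda+\alpha\sigma},\qquad c^\star=\frac{\gamma\eta}{1-\gamma\lambda}\le\frac12.$$
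The learned greedy action is $\operatorname{sign}(c'-c)$. The same calculation with $\alpha=0$ shows that the optimal action is $\operatorname{sign}(c^\star-c)$, with action gap $|c^\star-c|/2$.

Since $\alpha\ne0$, we have $c'\ne c^\star$. Choose
$$c=c^\star+\tfrac12\operatorname{sign}(c'-c^\star)\min\{1,|c'-c^\star|\}.$$
This number lies in $[0,1]$ and strictly between $c^\star$ and $c'$. The learned action is therefore wrong in both states, and Lemma B.4 gives
$$\mathrm{SubOpt}(\hat\pi)=\frac H4\min\{1,|c'-c^\star|\}.\tag{5}$$
This proves (b). $\square$

### A.2 PROOF OF THEOREM 4.2

The operator $\Gamma$ is self-adjoint and positive semidefinite. Hence every $V$ can be written uniquely as $u+\kappa\Gamma u$. By Lemma B.2, $Q$ minimizes $\mathcal L(\cdot,V)$ exactly when
$$Q\equiv r+\gamma Pu+(\kappa-\alpha)\Gamma u.$$
For such a $Q$, the condition $V=\mathsf MQ$ gives (3) up to a constant. Adding a constant $z$ to $u$ changes the two sides of (3) by $z$ and $\gamma z$. So exactly one shift of $u$ solves (3).

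Conversely, let $u$ solve (3). Put $V=u+\kappa\Gamma u$ and $Q=r+\gamma Pu+(\kappa-\alpha)\Gamma u$. Then $Q$ is a minimizer and $\mathsf MQ=V$. The formula for $Q-V$ holds because $\Gamma u$ is a state function.

If $\bar L\ge H$, then $\alpha\ge0$ and
$$(I+\alpha\Gamma)^{-1}=\frac1{1+\alpha}\sum_{j\ge0}\Big(\frac\alpha{1+\alpha}\Big)^jK^j$$
is stochastic. In terms of $W=u+\alpha\Gamma u$, equation (3) reads
$$W=\mathsf M\big(r+\gamma P(I+\alpha\Gamma)^{-1}W\big).$$
This is the Bellman equation of the stated MDP. It has a unique solution, and $\|W\|_\infty\le H\|\mathsf Mr\|_\infty$.

As $\bar L\to\infty$, we have $\alpha\to\infty$. Thus $(I+\alpha\Gamma)^{-1}$ tends to the projection onto $\ker\Gamma$. For irreducible $K$, this kernel consists of the constants. Hence $\bar u\to0$ and $Q-V\to r-\mathsf Mr$. $\square$

### A.3 PROOF OF THEOREM 4.3

**Part (a).** Put $\Delta=|L-H|$ and $\epsilon=t(\Delta+t)/H$. Suboptimality never exceeds $H$, so we may assume $C\epsilon\le1/B$. Since $C\ge1$, taking $B$ large makes $\epsilon$ small and gives $H/2\le L\le2H$.

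Write $\|f\|_\circ=\mathbb E_d|\bar f|$. By the definition of $t$,
$$\|T_kf\|_\circ\le2^{-\lfloor|k|/t\rfloor}\|f\|_\circ,\qquad \sum_{k\ge0}2^{-\lfloor k/t\rfloor}=2t,\qquad \sum_{k\ge0}(k+1)2^{-\lfloor k/t\rfloor}\le4t^2.\tag{6}$$

*Step 1: the weights.* For fixed length, $\omega_k=(1-|k|/L)_+$. Therefore
$$b_k=\frac{L-H-k+1}{LH}\quad(1\le k\le L),\qquad b_{-k}=\frac{L+H-k-1}{LH}\quad(0\le k<L),$$
and all other $b_k$ vanish. It follows that
$$\begin{aligned}|b_k|&\lesssim(\Delta+k)/H^2&&(k\ge1),\\ |b_{-k}-2/H|&\lesssim(\Delta+k+1)/H^2&&(k\ge0),\\ |b_k-\gamma b_{k-1}|&\lesssim H^{-2}+H^{-1}\mathbf 1\{k=L+1\}&&(k\ge2).\end{aligned}\tag{7}$$
For $\mathrm{Geo}(\gamma)$, we have $b_k=0$ for $k\ge1$ and $b_{-k}=(1-\gamma^2)\gamma^k$ for $k\ge0$. These also satisfy (7).

Steps 2–4 therefore apply to every convex combination of the two weight sequences. Fix one, and suppose that $V=\max_aQ$ and
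$$\Sigma(A-r)+\sum_{k\in\mathbb Z}b_kT_kV\equiv0.\tag{8}$$
By Lemma B.1, this is the fixed-point condition.

*Step 2: the size of $V$.* Center (8) and isolate $\frac2H\sum_{k\ge0}(T^*)^k\bar V$. Apply $I-T^*$, which has norm at most $2$ and turns this term into $2\bar V/H$. By (6) and (7),
$$\frac{\|V\|_\circ}H\lesssim t\|A-r\|_\circ+\epsilon\,\frac{\|V\|_\circ}H.$$
Since $\epsilon$ is small,
$$\|V\|_\circ\lesssim Ht\,\|A-r\|_\circ.\tag{9}$$

*Step 3: an equivalent reward.* By Lemma B.1, $m=\sum_{k\ge0}\omega_kT^kw$ is a state function. Applying $I-\gamma T$ to it gives
$$Q-m=r+\xi+\gamma P(V-m),\qquad \xi=-\sum_{k\ge1}b_kT^kw.$$
Thus $Q-m$ is the optimal action-value function for $r+\xi$. Its advantage is $A$, and $\hat\pi$ is optimal for this reward.

Since $w=(A-r)+(I-\gamma T)V$,
$$-\xi=\sum_{k\ge1}b_kT^k(A-r)+b_1TV+\sum_{k\ge2}(b_k-\gamma b_{k-1})T^kV.$$
Use (6), (7), (9) and $2^{-\lfloor(L+1)/t\rfloor}\le t/L$ to obtain
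$$\|\xi\|_\circ\lesssim\frac\epsilon H\|A-r\|_\circ+\frac{\Delta+t}{H^2}\|V\|_\circ\lesssim\epsilon\,\|A-r\|_\circ.\tag{10}$$

*Step 4: suboptimality.* Every policy satisfies $|\mathbb E_{d^\pi}\bar\xi|\le C\|\xi\|_\circ$. Since $A\le0$ and $d^\mu=d$, Lemma B.4 gives
$$\mathbb E_d|A|=\mathbb E_{d^{\hat\pi}}(r+\xi)-\mathbb E_d(r+\xi)\le1+C\|\xi\|_\circ.$$
Hence $\|A-r\|_\circ\le3+2C\|\xi\|_\circ$. Together with (10) and $C\epsilon\le1/B$, this yields $\|A-r\|_\circ\le6$ and $\|\xi\|_\circ\lesssim\epsilon$. Optimality of $\hat\pi$ for $r+\xi$ now implies
$$\mathrm{SubOpt}(\hat\pi)\le J_\xi(\hat\pi)-J_\xi(\pi^\star)\le2HC\|\xi\|_\circ\lesssim Ct(\Delta+t).$$

*Step 5: existence.* Let $F_\theta(Q)$ be the left side of (8), with $V=\max_aQ$ and weights
$$\theta(1-|k|/L)_++(1-\theta)\gamma^{|k|},\qquad\theta\in[0,1].$$
This is a continuous family of maps on the space of functions modulo constants. By (9) and Step 4, their zeros are bounded uniformly in $\theta$.

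At $\theta=0$, the operator $\Sigma$ is invertible by Lemma B.2. The equation $F_0(Q)\equiv f$ is the fixed-point equation for $\mathrm{Geo}(\gamma)$ with reward $r+\Sigma^{-1}f$. It has exactly one solution by Theorem 4.1(a), which allows arbitrary real rewards. So $F_0$ is a bijection, and Lemma B.5 gives a zero of $F_1$.

**Part (b).** Use the MDP of Appendix A.1, which has $C\le4$. Put $n=\min\{t,H\}\ge2$ and consider $\lambda\in\{0,\,1-1/n\}$. The mixing time is at most $t$, by Lemma B.3 and $\lambda^{t-1}\le(1-1/t)^{t-1}\le1/2$.

For both choices, $\lambda\le\gamma$. Hence $1-\gamma\lambda\le2(1-\lambda)$, which gives $c^\star\ge1/8$ and $\sigma/(1-\gamma\lambda)\ge3/8$. Consequently,
$$|c'-c^\star|=c^\star\frac{|\alpha|\sigma}{1-\gamma\lambda+\alpha\sigma}\gtrsim\min\{1,|\alpha|\}.$$

For fixed length, (4) gives
$$\frac1{1-\beta(\lambda)}=L-k_\lambda,\qquad k_\lambda=\frac{\sum_{k=0}^{L-1}k\lambda^k}{\sum_{k=0}^{L-1}\lambda^k}\le\frac{L-1}2.$$
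Since $L-k_\lambda\ge3/2$, formula (2) gives $|\alpha|\ge|L-k_\lambda-H|/(4H)$. By (5),
$$\mathrm{SubOpt}(\hat\pi)\gtrsim\min\{H,\ |L-k_\lambda-H|\}.$$

We have $k_0=0$. For $\lambda=1-1/n$, put $j=\min\{\lfloor n\rfloor,L\}\ge2$. Restricting the weighted mean $k_\lambda$ to $k<j$ can only lower it, and these weights lie in $[1/e,1]$. Thus
$$k_\lambda\ge\frac{j-1}{2e}\gtrsim\min\{t,H,L\}.$$
For every $k\ge0$, we have $\max\{\Delta,|L-k-H|\}\ge(\Delta+k)/3$. Also $\Delta+L\ge H$. So one of the two choices of $\lambda$ satisfies
$$|L-k_\lambda-H|\gtrsim\Delta+\min\{t,H,L\}\gtrsim\min\{H,\Delta+t\}.$$
This proves (b). $\square$

### A.4 PROOF OF THEOREM 4.4

Write $V=u+m$ with $m=\kappa\Gamma u$. By Lemma B.2, $Q'=\hat r+\gamma Pu+m$ minimizes $\mathcal L(\cdot,V)$. The Pythagorean identity for least squares gives $\mathcal E(Q)=\|Q-Q'\|_\ell^2$.

Put $g=(Q-Q')+(\hat r-r)$. Then
$$Q-m=r+g+\gamma Pu,\qquad u=\max_a(Q-m).$$
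So $\hat\pi$ is optimal for $r+g$, and
$$\mathrm{SubOpt}(\hat\pi)\le J_g(\hat\pi)-J_g(\pi^\star).$$

Let $G=(I-\gamma T)^{-1}\bar g$ be the action-value function of $\mu$ for the reward $\bar g$. Let $G_\mu$ be its average over actions under $\mu$. Since $TG=TG_\mu$, we have $\|TG\|_2\le\|G_\mu\|_2$. Lemmas B.1 and B.2 give
$$\|G-G_\mu\|_2^2=\|G\|_2^2-\|G_\mu\|_2^2\le\|G\|_2^2-\gamma^2\|TG\|_2^2=\langle\bar g,\Sigma\bar g\rangle=\frac{\|g\|_\ell^2}{2H}.$$
By Lemma B.4 and Cauchy–Schwarz, every policy satisfies
$$|J_g(\pi)-J_g(\mu)|=H\,|\mathbb E_{d^\pi}(G-G_\mu)|\le\sqrt{CH/2}\;\|g\|_\ell.$$
Apply this to $\hat\pi$ and $\pi^\star$, and use $\|g\|_\ell\le\sqrt{\mathcal E(Q)}+\|\hat r-r\|_\ell$. $\square$

### A.5 PROOF OF PROPOSITION 4.5

**Part (a).** The backup and the first-order condition for (1) are both linear. By Theorem 4.1(a), the solution has $Q-V=A^\pi$. The procedure is therefore exact policy iteration on a finite MDP.

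**Part (b).** Take states $0,1,2,3$ and two actions.

- The action *down* has reward $1$ and moves $i$ to $\max\{i-1,0\}$. Call its kernel $D$.
- The action *mix* has reward $0$ and kernel $I-\epsilon_2\Lambda$, where $\Lambda f(i)=\sum_jq_{ij}(f(i)-f(j))$.

The nonzero rates are
$$q_{13}=q_{23}=12,\qquad q_{30}=1,\qquad q_{31}=q_{32}=q_{03}=\epsilon_1.$$
They are supported on a star, so the mixing kernel is irreducible and reversible for small positive $\epsilon_1,\epsilon_2$. Let $\mu$ choose *down* with probability $\epsilon_3$.

The action *down* is optimal with gap $1$, so it is greedy near the fixed point. By Lemma B.2, the update there is, modulo constants,
$$V\leftarrow(I-\zeta N)V,\qquad N=(I-\gamma D)(I+\kappa\Gamma)^{-1}.$$
It suffices to give $N$ an eigenvalue with negative real part on the space of functions modulo constants.

First consider $(I-D)\Lambda^{-1}$ at $\epsilon_1=0$. Represent this space by functions with $f(0)=0$. Then
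$$\Lambda f=\big(12(f_1-f_3),\ 12(f_2-f_3),\ f_3\big),\qquad (I-D)f=(f_1,\ f_2-f_1,\ f_3-f_2).$$
Thus $\Lambda$ is invertible, and
$$12\det\big(I-D+\tfrac z{12}\Lambda\big)=z(1+z)^2+12=(z+3)(z^2-z+4).$$
Two roots have real part $1/2$. So $(I-D)\Lambda^{-1}$ has eigenvalues with real part $-1/24$.

Eigenvalues depend continuously on the matrix, so a negative real part survives the following choices.

1. Take $\epsilon_1>0$ small.
2. As $\epsilon_3\to0$, reversibility gives $\Gamma\to2\epsilon_2\Lambda-\epsilon_2^2\Lambda^2$. Take $\epsilon_2$ and then $\epsilon_3$ small, so that $\Gamma/(2\epsilon_2)$ is close to $\Lambda$.
3. As $\gamma\to1$, we have $\kappa N\to(I-D)\Gamma^{-1}$. Take $\gamma$ close to $1$.

This proves (b). $\square$

## B SUPPORTING LEMMAS

**Lemma B.1** (Normal Equation). *We have $\|g\|_\ell^2=2\mathbb E[L]\langle\bar g,\Sigma\bar g\rangle$. A function $Q$ minimizes $\mathcal L(\cdot,V)$ if and only if $F\equiv0$, where*
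$$F=\Sigma w-\gamma\sum_{k\ge1}\omega_k(T^*)^{k-1}\Gamma V=\Sigma(A-r)+\sum_{k\in\mathbb Z}b_kT_kV.\tag{11}$$
*For any symmetric summable weights, the two expressions agree, and $F\equiv0$ implies that $\sum_{k\ge0}\omega_kT^kw$ is a state function.*

*Proof.* Given $L$, the two segments are independent and identically distributed. By stationarity,
$$\mathcal L(Q,V)=2\,\mathbb E\operatorname{Var}\big(\delta(\tau)\mid L\big)=2\mathbb E[L]\sum_k\omega_k\operatorname{Cov}(\delta_0,\delta_k).$$
The same calculation gives the formula for $\|g\|_\ell^2$.

The loss is convex in $Q$. Its derivative in direction $g$ is $4\mathbb E[L]\sum_k\omega_k\operatorname{Cov}(g(x_0),\delta_k)$. So $Q$ is a minimizer exactly when $F=\sum_k\omega_k\mathbb E[\delta_k\mid x_0]$ is constant.

For $k\ge0$, we have $\mathbb E[\delta_k\mid x_0]=T^kw$. Also,
$$\mathbb E[\delta_{-1}\mid x_0]=T^*(Q-r)-\gamma V=T^*w-\gamma\Gamma V.$$
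By the Markov property in reverse time, $\mathbb E[\delta_{-k}\mid x_0]$ is obtained by applying $(T^*)^{k-1}$ to this function. This gives the first expression in (11). It also shows that all terms with negative index are state functions, which proves the last claim.

The second expression follows from $\delta_k=(A-r)(x_k)+V(s_k)-\gamma V(s_{k+1})$. $\square$

**Lemma B.2** (Geometric Lengths). *Let $\ell=\mathrm{Geo}(\beta)$ and $Z=(I-\beta T)^{-1}$. Then*
$$\Sigma=Z^*(I-\beta^2T^*T)Z.$$
*If $V=u+\kappa\Gamma u$, the minimizers of $\mathcal L(\cdot,V)$ are exactly the functions*
$$Q\equiv r+\gamma Pu+(\kappa-\alpha)\Gamma u.$$

*Proof.* We have $\Sigma=Z+Z^*-I$. Multiplying on the left by $I-\beta T^*$ and on the right by $I-\beta T$ gives $I-\beta^2T^*T$. This proves the factorization. Each factor is invertible and preserves the constants.

By (11), the normal equation is $\Sigma w\equiv\gamma\beta Z^*\Gamma V$. Equivalently,
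$$(I-\beta^2T^*T)Zw\equiv\gamma\beta\,\Gamma V.$$
Put $m=(\kappa-\alpha)\Gamma u=\frac{\gamma\beta}{1-\beta^2}\Gamma u$. This state function satisfies
$$(I-\beta^2T^*T)m=(1-\beta^2)(I+\kappa\Gamma)m=\gamma\beta\,\Gamma V.$$
So the normal equation is $Zw\equiv m$, or $w\equiv m-\beta Pm$. Since $\beta m=\gamma(V-u)$, this is $Q\equiv r+\gamma Pu+m$. $\square$

**Lemma B.3** (Two States). *Suppose $|\mathcal S|=2$ and the state chain under $\mu$ has second eigenvalue $\lambda\in[0,1)$. For mean-zero $f$ and $k\ge1$,*
$$T^kf=\lambda^{k-1}Tf,\qquad (T^*)^kf=\lambda^{k-1}T^*f.$$
*Moreover, every length law has the same fixed points as $\mathrm{Geo}(\beta(\lambda))$, with $\beta(\lambda)$ defined in (4).*

*Proof.* Mean-zero state functions form a line. The state chain and its reversal both act on this line as multiplication by $\lambda$. The operator $T$ first averages over actions, and $T^*$ returns a state function. These facts give the two identities.

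The function $\Gamma V$ also lies on this line. By (11), the normal equation becomes
$$w+\Omega(T+T^*)w\equiv\gamma\,\Omega\,\Gamma V,\qquad \Omega=\sum_{k\ge1}\omega_k\lambda^{k-1}.$$
It depends on the length law only through $\Omega$. For $\mathrm{Geo}(\beta)$, this number is $\beta/(1-\beta\lambda)$. The two agree when $\beta=\Omega/(1+\lambda\Omega)=\beta(\lambda)$. $\square$

**Lemma B.4** (Performance Difference; Kakade & Langford, 2002). *Let $A_g^{\pi'}$ be the advantage function of $\pi'$ for a reward $g$. Then*
$$J_g(\pi)-J_g(\pi')=H\,\mathbb E_{d^\pi}A_g^{\pi'}.$$

**Lemma B.5** (Continuation). *Let $F_\theta:\mathbb R^n\to\mathbb R^n$ be jointly continuous in its argument and in $\theta\in[0,1]$. Suppose that the zeros of all $F_\theta$ lie in one bounded set and that $F_0$ is a bijection. Then $F_1$ has a zero.*

*Proof.* We use standard properties of the Brouwer degree (Lloyd, 1978). Take an open ball containing all the zeros. The continuous injective map $F_0$ has a zero in this ball, so its degree at zero is $\pm1$. By homotopy invariance, $F_1$ has the same degree. A map of nonzero degree has a zero. $\square$
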